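# THE NUMBER OF SOLUTIONS OF THE GENERALIZED EIGENVALUE COMPLEMENTARITY PROBLEM WITH MANY FREE VARIABLES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper is concerned with the number of distinct eigenvalues of the Generalized Eigenvalue Complementarity Problem (GEiCP) for a real pair $(A,B)$ of order $n$, with $B$ positive definite and $m\ge1$ sign-constrained variables. Queiroz, Júdice and Humes bounded this number by $(2n-m)2^{m-1}$. It is proved that the bound can always be lowered to $(2n-m-1)2^{m-1}+1$, and examples are constructed which show that the new value is the exact maximum whenever $2m\le n+4$. It is attained with $B=I$ if $2m\le n+3$. For larger $m$ a lower bound is given, whose ratio to the upper bound tends to one as $n-m$ grows. When $A$ is symmetric and $B=I$, the maximum is shown to be $(n-m+1)2^m-1$ for every $m$.

2020 *Mathematics Subject Classification.* Primary 90C33, 15A18; Secondary 15A22, 47H10.

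## 1. INTRODUCTION

A matrix of order $n$ has at most $n$ eigenvalues. Once complementarity conditions are imposed, the number of eigenvalues may be exponential, and it limits the efficiency of any method that lists them all.

Problems of this kind arise in the stability analysis of elastic systems with frictional contact [5]. The sign constraints come from the contact conditions and need not involve all the variables. Given real matrices $A$ and $B$ of order $n$, a set $J\subseteq\{1,\dots,n\}$ with $m\geq1$ elements, and its complement $\bar J$, the problem reads

$$\text{(GEiCP)}_J:\ \text{Find }\lambda>0,\ x\ne0\text{ such that }\begin{cases}w=(\lambda B-A)x\\ w_{\bar J}=0\\ w_J\ge0,\quad x_J\ge0\\ w_J^Tx_J=0.\end{cases}$$

Throughout the paper $B$ is positive definite, that is, $x^TBx>0$ for $x\neq0$. Symmetry is assumed only where stated. The values of $\lambda$ for which some $x$ exists are the *$\lambda$-solutions*. The case $m=n$ is the Eigenvalue Complementarity Problem (EiCP).

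Extending a result of Seeger [10], Queiroz, Júdice and Humes [9, proposition 3] showed that there are at most $(2n-m)2^{m-1}$ distinct $\lambda$-solutions. Their count has been carried over to tensors in [4]. Its sharpness has been investigated for $m=n$ and $B=I$, under the name of Pareto eigenvalues. In that case the maximum lies between $3(2^{n-1}-1)$ and $n2^{n-1}-(n-1)$ [11]. It equals $3$ for $n=2$ [9], $9$ for $n=3$ (Baillon and Seeger [2, 3]) and $23$ for $n=4$ (Adly [1]). For problems with free variables, neither a better bound nor extremal examples seem to have been published.

The aim of the present work is to find out how far the bound of [9] can be improved. It can always be lowered by $2^{m-1}-1$, to

$$U(n,m)=(2n-m-1)2^{m-1}+1.$$

The main result is that no further improvement is possible if $2m\le n+4$. The maximum is thus determined for every number of constraints and all sufficiently large orders. The extremal examples have $B=I$ if $2m\le n+3$. On the boundary $2m=n+4$ the choice of $B$ can matter: the maximum for the (EiCP) of order four is $25$, against $23$ for $B=I$. For symmetric $A$ and $B=I$, the maximum is determined for all $m$ and $n$.

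The paper is organized in the following way. Section 2 recalls the bound of [9] and collects some perturbation properties. The upper bound is proved in section 3, by showing that the problems obtained by reversing sign constraints use up some of the available eigenvalues.

The extremal examples are constructed in section 4. Symmetric matrices are treated in section 5, and section 6 lists the questions that remain open.

## 2. PRINCIPAL SUBPROBLEMS AND REGULAR SOLUTIONS

Let $J=\{1,\dots,m\}$, and let $f=n-m$ be the number of free variables. For $S\subseteq J$ write $L=S\cup\bar J$ and

$$p_S(\lambda)=\det(\lambda B_{LL}-A_{LL}),$$

with $p_S=1$ if $L$ is empty. This polynomial has degree $f+|S|$, and its leading coefficient does not depend on $A$. Hence

$$\sum_{S\subseteq J}\deg p_S=f2^m+m2^{m-1}=(2n-m)2^{m-1}.\tag{1}$$

A real pair $(\lambda,x)$ with $x\ne0$ is called an *$S$-pair* if $x_{J\setminus S}=0$ and $w_L=0$, where $w=(\lambda B-A)x$. In this case $p_S(\lambda)=0$. A solution of the (GEiCP) is an $S$-pair for every $S$ such that

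$$\{j\in J\mid x_j\ne0\}\subseteq S\subseteq\{j\in J\mid w_j=0\},\tag{2}$$

and such a set exists by complementarity. This gives the known bound.

**Proposition 1** (Seeger; Queiroz, Júdice and Humes). *The number of $\lambda$-solutions does not exceed $(2n-m)2^{m-1}$.*

The argument does not use the sign of $\lambda$. Moreover, replacing $A$ by $A+cB$ adds $c$ to every $\lambda$ and changes neither $x$ nor $w$. So the requirement $\lambda>0$ has no effect on any of the maxima considered here, and *from now on $\lambda$ may be any real number*.

Following [1, 2], a solution $(\lambda,x)$ is called *regular with support $S$* if it is an $S$-pair, $x_S>0$, $w_{J\setminus S}>0$, and $\lambda$ is a simple root of $p_S$. For fixed $B$, the matrix $A$ is called *generic* if $\prod_S p_S$ has no multiple complex root. Versions of the next lemma for $m=n$ and $B=I$ are used in [1].

**Lemma 2.** *The following properties hold.*

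(a) *For every $B$, the generic matrices are dense.*

(b) *Let $(\lambda,x)$ be a regular solution with support $S$, and let $\eta>0$. Every pair close enough to $(A,B)$ has a regular solution with support $S$ whose value is within $\eta$ of $\lambda$.*

(c) *If $\lambda$ is a $\lambda$-solution for $(A,B)$, there are matrices $A''$ arbitrarily close to $A$ such that $(A'',B)$ has a regular solution of value $\lambda$.*

*Proof.* (a) The discriminants and pairwise resultants of the nonconstant $p_S$ are polynomials in the entries of $A$. It suffices to check that none of them vanishes identically. For a discriminant, take $A_{LL}=B_{LL}D$, with $D$ diagonal with distinct entries.

For a resultant, consider the two corresponding principal minors of a variable complex matrix $M$. They are nonproportional irreducible polynomials, so their common zero set $V$ has dimension $n^2-2$. The resultant vanishes only if $A=\lambda B-M$ with $\lambda\in\mathbb C$ and $M\in V$. These matrices form a set of dimension at most $n^2-1$.

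(b) A simple real eigenvalue of $B_{LL}^{-1}A_{LL}$ stays real and simple under small real perturbations. It varies continuously, together with a normalized eigenvector, so the strict inequalities are preserved.

(c) Let $(\lambda,x)$ be a solution and $S=\{j\in J\mid w_j=0\}$. Obtain $y$ from $x$ by adding a small $\delta>0$ to the components in $S$, and put

$$A'=A+\frac{[(\lambda B-A)y-w]\,y^T}{y^Ty},\qquad A''=A'+\delta'B\Big(I-\frac{yy^T}{y^Ty}\Big).$$

Then $A''\to A$ as $\delta,\delta'\to0$, and $(\lambda B-A')y=(\lambda B-A'')y=w$. Also $y_S>0$, $y_{J\setminus S}=0$, $w_{J\setminus S}>0$ and $w_L=0$. Since $y$ vanishes outside $L$,

$$B_{LL}^{-1}A''_{LL}=B_{LL}^{-1}A'_{LL}+\delta'\Big(I-\frac{y_Ly_L^T}{y^Ty}\Big).$$

Both $B_{LL}^{-1}A''_{LL}$ and $B_{LL}^{-1}A'_{LL}$ have the eigenpair $(\lambda,y_L)$, and the maps they induce modulo $y_L$ differ by $\delta'I$. Therefore $\lambda$ is a simple eigenvalue of the former for all small $\delta'>0$. □

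## 3. AN UPPER BOUND FOR THE NUMBER OF SOLUTIONS

Let $\Sigma$ be the set of the $2^{m-1}$ vectors $\sigma\in\{-1,1\}^m$ with $\sigma_1=1$. The *$\sigma$-problem* is to find a real $\lambda$ and $x\ne0$ such that $w=(\lambda B-A)x$ satisfies

$$w_{\bar J}=0,\qquad \sigma_jx_j\ge0,\quad\sigma_jw_j\ge0,\quad x_jw_j=0\qquad(j\in J).$$

The (GEiCP) corresponds to $\sigma=e=(1,\dots,1)$. A solution of any $\sigma$-problem is an $S$-pair for every $S$ as in (2). So all these problems draw their values from the same polynomials $p_S$, and each of them needs at least one root.

For matrices that are not generic, a solution that survives perturbation is required. Solvability of cone-constrained eigenvalue problems is well known [10]. The proof below combines it with the idea behind Kinoshita's essential components of fixed point sets [7].

**Lemma 3.** *For every pair $(A,B)$ and every $\sigma\in\Sigma$ there is a real number $\lambda_\sigma$ with the following property. For each $\eta>0$, the $\sigma$-problem of $(A',B)$ has a solution with value within $\eta$ of $\lambda_\sigma$ whenever $A'$ is close enough to $A$.*

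*Proof.* Let $K=\{x\mid\sigma_jx_j\ge0,\ j\in J\}$ and $X=\{x\in K\mid\|x\|_2=1\}$. Deleting the first coordinate maps $X$ homeomorphically onto a compact convex set, so Brouwer's theorem applies to $X$.

It is first shown that, for every continuous matrix-valued function $C$ on $X$, some $x\in X$ solves the $\sigma$-problem of $(C(x),B)$. Put

$$\rho(x)=\frac{x^TC(x)x}{x^TBx},\qquad w(x)=(\rho(x)B-C(x))x,$$

so that $x^Tw(x)=0$. Let $\Pi$ be the Euclidean projection onto $K$. Since $x^T(x-w(x))=1$, the vector $x-w(x)$ is not in the polar cone of $K$, and its projection is nonzero. Normalizing this projection gives a continuous map of $X$ into itself.

At a fixed point, $\Pi(x-w(x))=cx$ with $c>0$. Then $x-w(x)-cx$ lies in the polar cone and is orthogonal to $x$. Orthogonality gives $c=1$, and hence $w(x)_{\bar J}=0$ and $\sigma_jw(x)_j\ge0$ for $j\in J$. Together with $x^Tw(x)=0$, this proves the assertion.

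Taking $C\equiv A$ shows that the $\sigma$-problem of $(A,B)$ is solvable. Let $\mu_1,\dots,\mu_s$ be its finitely many values, and suppose that none has the required property. Then there are $\eta>0$ and sequences $A_i^k\to A$, as $k\to\infty$, such that the $\sigma$-problem of $(A_i^k,B)$ has no value within $\eta$ of $\mu_i$.

Choose continuous functions $\varphi_i:\mathbb R\to[0,1]$ with disjoint supports and with $\varphi_i=1$ near $\mu_i$. Define

$$C_k(x)=A+\sum_{i=1}^s\varphi_i\Big(\frac{x^TAx}{x^TBx}\Big)(A_i^k-A).$$

By the first part, some $(\rho_k,x^k)$ with $x^k\in X$ solves the $\sigma$-problem of $(C_k(x^k),B)$. Since $C_k\to A$ uniformly, a subsequence converges to a solution $(\mu_i,x)$ for $(A,B)$, and $\mu_i=x^TAx/x^TBx$. Along this subsequence $C_k(x^k)=A_i^k$ for large $k$, while $\rho_k\to\mu_i$. This is a contradiction. □

**Proposition 4.** *For $1\le m\le n$, every real $A$ and every positive definite $B$, the (GEiCP)$_J$ has at most $U(n,m)$ distinct $\lambda$-solutions.*

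*Proof.* First note that, for a generic matrix, two different $\sigma$-problems cannot share a value $\lambda$. Indeed, only one set $S$ satisfies $p_S(\lambda)=0$. By (2), this forces $x_j+w_j\ne0$ for every $j\in J$. The root is simple, so $x$ is determined up to a scalar. Since $\sigma_j$ is the sign of $x_j+w_j$ and $\sigma_1=1$, the vector $\sigma$ is determined by $\lambda$.

Now let $A$ be arbitrary. For real $\mu$, let $a(\mu)$ be the multiplicity of $\mu$ as a root of $\prod_Sp_S$, and let $g(\mu)$ be the number of $\sigma\in\Sigma\setminus\{e\}$ with $\lambda_\sigma=\mu$. Put $h(\mu)=1$ if $\mu$ is a $\lambda$-solution and $h(\mu)=0$ otherwise. It is claimed that

$$g(\mu)+h(\mu)\le a(\mu).\tag{3}$$

Fix an open complex disc centered at $\mu$ whose closure contains no root of $\prod_Sp_S$ other than $\mu$. There is an open neighborhood of $A$ in which this product has exactly $a(\mu)$ roots in the disc, counted with multiplicity. By lemma 3, it can be chosen so that each of the $g(\mu)$ problems also has a value in the disc.

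This neighborhood contains a generic matrix, by lemma 2(a). If $h(\mu)=1$, parts (c) and (b) of the same lemma allow the generic matrix to be chosen so that the $e$-problem has a value in the disc as well. These $g(\mu)+h(\mu)$ values are distinct roots, which proves (3).

Summing (3) over $\mu$ and using (1),

$$(2^{m-1}-1)+\sum_\mu h(\mu)\le(2n-m)2^{m-1}.\qquad\square$$

## 4. EXTREMAL PROBLEMS

To attain the bound, all but $2^{m-1}-1$ of the roots of the $2^m$ polynomials $p_S$ must give solutions. The construction has two steps. First a family of problems is described in which all the sign constraints follow from a single inequality on the eigenvalue. Then the roots are placed, for all $S$ at once.

**From polynomials to matrices.** Let $\alpha$ be a real polynomial of degree $f$, and let $\beta_1,\dots,\beta_m$ be real polynomials of degree at most $f+1$. For $S\subseteq J$ define

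$$P_S(t)=\alpha(t)+\sum_{j\in S}\beta_j(t)\,t^{|S\cap\{1,\dots,j-1\}|}.\tag{4}$$

A nonzero real polynomial is called *admissible* if all its roots are real, simple and outside $[0,1]$. In the next proof the free variables represent rational functions by partial fractions, as in the diagonal realizations of linear systems theory [6].

**Lemma 5.** *Suppose that each $P_S$ is admissible of degree $f+|S|$, and that the numbers $v_j=\beta_j(1)/\alpha(1)$ satisfy $|v_j|<1/m$. Let $q$ be the number of pairs $(S,t)$ with $P_S(t)=0$ and $t>1$. Then the matrix*

$$B=\begin{bmatrix}I_m+ev^T&0\\0&I_f\end{bmatrix}$$

*is positive definite, and for some $A$ the (GEiCP)$_J$ has $q$ regular solutions with distinct values.*

*Proof.* The matrix $B$ is positive definite because $\|ev^T\|_2<1$. Define

$$G_0(\lambda)=\lambda^f\alpha(1-1/\lambda),\qquad G_j(\lambda)=-\lambda^{f+1}\beta_j(1-1/\lambda)\quad(j\in J).$$

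The polynomial $G_0$ has degree $f$ and leading coefficient $\alpha(1)$. Since $\alpha=P_\emptyset$ is admissible, $G_0$ has $f$ distinct real roots $\gamma_1,\dots,\gamma_f$. The polynomial $G_j$ has degree at most $f+1$, and its coefficient of $\lambda^{f+1}$ is $-\beta_j(1)$. Hence, for suitable real $d_j$,

$$-\frac{G_j(\lambda)}{G_0(\lambda)}=v_j\lambda+d_j+\sum_{l=1}^f\frac{b_{lj}}{\lambda-\gamma_l},\qquad b_{lj}=-\frac{G_j(\gamma_l)}{G_0'(\gamma_l)}.\tag{5}$$

Write a vector of $\mathbb R^n$ as $(x,z)$, with $x\in\mathbb R^m$ and $z\in\mathbb R^f$, and let

$$u=\sum_{l=1}^fz_l+\sum_{j=1}^m(v_j\lambda+d_j)x_j.$$

The equations

$$\begin{aligned}w_i&=\lambda x_i+u+\sum_{j<i}x_j&&(i=1,\dots,m),\\ w_{m+l}&=(\lambda-\gamma_l)z_l-\sum_{j=1}^mb_{lj}x_j&&(l=1,\dots,f)\end{aligned}$$

have the form $w=(\lambda B-A)(x,z)$ with the stated $B$. They define the matrix $A$.

Fix $S$ and a root $t$ of $P_S$. Put

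$$\lambda=\frac1{1-t},\qquad y_i=t^{|S\cap\{1,\dots,i\}|}\quad(0\le i\le m),\qquad x_i=y_i-y_{i-1}.$$

Thus $x_i=0$ for $i\notin S$, and $x_i=(t-1)y_{i-1}=-y_{i-1}/\lambda$ for $i\in S$. Consequently

$$G_0(\lambda)+\sum_{j=1}^mG_j(\lambda)x_j=\lambda^fP_S(t)=0.\tag{6}$$

There is a vector $z$ for which $w_{\bar J}=0$ and $u=1$. If $G_0(\lambda)\neq0$, take $z_l=\sum_jb_{lj}x_j/(\lambda-\gamma_l)$, so that $u=1$ by (5) and (6). If $\lambda=\gamma_l$, then (6) says that $\sum_jb_{lj}x_j=0$, so $w_{m+l}=0$ for every value of $z_l$. In this case define the other components of $z$ as before, and choose $z_l$ so that $u=1$.

The vector $(x,z)$ is nonzero because $u=1$, and $w_i=\lambda x_i+y_{i-1}$ for $i\in J$. Therefore

$$(x_i,w_i)=\begin{cases}((t-1)y_{i-1},\,0)&\text{if }i\in S,\\(0,\,y_{i-1})&\text{if }i\in J\setminus S.\end{cases}\tag{7}$$

So every root of $P_S$ gives an $S$-pair. This accounts for $f+|S|$ distinct roots of $p_S$, which are consequently all simple. When $t>1$, (7) shows that the pair is a regular solution with support $S$.

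Finally, replace $A$ by a nearby generic matrix, using lemma 2(a). By lemma 2(b), the $q$ regular solutions persist, and values with the same support remain distinct. Values with different supports are distinct by genericity. □

**The choice of the polynomials.** For an admissible $Q$, let $\operatorname{sgn}Q$ be the sign of its leading coefficient and $\operatorname{neg}Q$ its number of negative roots. For $\delta>0$ let

$$\theta_\delta(t)=\sum_{h=0}^{f+1}(-1)^{f+1-h}\,\delta^{3^h}t^h.$$

Every tail of the sequence of exponents $1,3,9,\dots$ remains strictly convex when a zero is placed in front of it. Because of this, one polynomial serves supports of all sizes. The proof is the classical Newton polygon argument, which is also the one-variable case of Viro's patchworking (see [12]).

**Lemma 6.** *Let $Q$ be admissible of degree $d\ge f$, let $\varepsilon\in\{-1,1\}$ and let $1\le k\le f+2$. For all small $\delta>0$, the polynomial*

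$$R(t)=Q(t)+\varepsilon\,t^{d-f}(1+t+\dots+t^{k-1})\,\theta_\delta(t)$$

*is admissible of degree $d+k$, with $\operatorname{sgn}R=\varepsilon$ and*

$$\operatorname{neg}R=\begin{cases}\operatorname{neg}Q&\text{if }(-1)^k\varepsilon\operatorname{sgn}Q>0,\\ \operatorname{neg}Q+1&\text{otherwise.}\end{cases}$$

*If $k\le f+1$, the same holds with $\theta_\delta-\theta_\delta(1)$ in place of $\theta_\delta$.*

*Proof.* As $\delta\to0$, the coefficients of $R$ tend to those of $Q$. Since $Q$ changes sign at each of its roots, $R$ has $d$ real roots that converge to the roots of $Q$.

For $1\le i\le k$, the coefficient of $t^{d+i}$ in $R$ is $\varepsilon$ times the sum of the coefficients of $\theta_\delta$ with indices from $f+1-k+i$ to $f+1$. The first of these indices is nonnegative, and its term dominates. So this coefficient equals $(c_i+o(1))\delta^{a_i}$, where

$$c_i=\varepsilon(-1)^{k-i},\qquad a_i=3^{f+1-k+i}.$$

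The same expression holds for $i=0$ if $a_0=0$ and $c_0$ is the leading coefficient of $Q$. If $k\le f+1$, the constant term of $\theta_\delta$ does not enter the coefficients with $i\geq1$. Subtracting $\theta_\delta(1)=o(1)$ then affects none of these statements.

The differences $r_i=a_i-a_{i-1}$ satisfy $r_1=a_1$ and $r_i=2a_{i-1}$ for $i\ge2$. Hence $0<r_1<\dots<r_k$. Fix $i\in\{1,\dots,k\}$ and consider

$$R_i(\tau)=\delta^{(d+i)r_i-a_i}\,R(\delta^{-r_i}\tau).$$

For $0\le j\le k$, the coefficient of $\tau^{d+j}$ is $c_j+o(1)$ times $\delta$ to the power $a_j-a_i+(i-j)r_i$. This exponent is zero for $j=i-1$ and $j=i$, and positive for every other $j$. The coefficients of degree less than $d$ tend to zero as well, since $(i+1)r_i>a_i$. Therefore

$$R_i(\tau)\longrightarrow\tau^{d+i-1}(c_{i-1}+c_i\tau).$$

The limit changes sign at $\tau_i=-c_{i-1}/c_i\ne0$, so $R$ has a real root $(\tau_i+o(1))\delta^{-r_i}$.

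These $k$ roots tend to infinity in absolute value, at different rates. With the first $d$ roots they exhaust the roots of $R$. Finally, $\tau_i=1$ for $i\ge2$, and $\tau_1=(-1)^k\varepsilon c_0$. □

Thus a whole block of up to $f+2$ constraints costs at most one root for each support. Whether that root is lost is decided by a parity.

**Proposition 7.** *Let $1\le m\le n$, let $b$ be either $n-m+1$ or $n-m+2$, and let $r=\max\{1,\lceil(m-2)/b\rceil\}$. There is a pair $(A,B)$, with $B$ positive definite, for which the (GEiCP)$_J$ has at least*

$$(2n-m-r)2^{m-1}+1$$

*regular solutions with distinct values. If $b=n-m+1$, one may take $B=I$.*

*Proof.* Split $J$ into consecutive nonempty blocks $J_1,\dots,J_s$ as follows. If $m\le2$, use $s=m$ singletons. If $m\ge3$, use $s=r+2$ blocks, with $|J_1|=|J_s|=1$ and at most $b$ elements in each of the others.

Take $\alpha(t)=\prod_{l=1}^f(t-l-1)$, which equals $1$ if $f=0$. For $j\in J_\ell$ take

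$$\beta_j=\begin{cases}(-1)^\ell\,(\theta_{\delta_\ell}-\theta_{\delta_\ell}(1))&\text{if }|J_\ell|\le f+1,\\(-1)^\ell\,\theta_{\delta_\ell}&\text{if }|J_\ell|=f+2.\end{cases}$$

The numbers $\delta_1,\dots,\delta_s$ are chosen in turn. For $S\subseteq J$ write

$$Q_\ell=P_{S\cap(J_1\cup\dots\cup J_\ell)},\qquad k_\ell=|S\cap J_\ell|,$$

so that $Q_0=\alpha$ and $Q_s=P_S$. Assume that, for every $S$, $Q_{\ell-1}$ is admissible of degree $f+k_1+\dots+k_{\ell-1}$. If $k_\ell=0$, then $Q_\ell=Q_{\ell-1}$. Otherwise, by (4), $Q_\ell$ is obtained from $Q_{\ell-1}$ as in lemma 6, with $k=k_\ell$ and $\varepsilon=(-1)^\ell$. Choose $\delta_\ell$ so small that the lemma applies to all these finitely many cases, and so that $0<|\theta_{\delta_\ell}(1)|<|\alpha(1)|/m$.

After $s$ steps the hypotheses of lemma 5 hold. If $b=f+1$, then $v=0$ and $B=I$. The polynomials $P_S$ have $(2n-m)2^{m-1}$ roots in total, each negative or greater than $1$. It remains to prove that

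$$\sum_{S\subseteq J}\operatorname{neg}P_S\le r2^{m-1}-1.\tag{8}$$

Let $S$ be a uniformly random subset of $J$, and let $\pi_\ell$ be the probability that $\operatorname{sgn}Q_\ell\ne(-1)^\ell$. For $\ell\geq1$ this event occurs exactly when $k_\ell=0$ and $\operatorname{sgn}Q_{\ell-1}=(-1)^{\ell-1}$. Since $k_\ell$ is independent of $Q_{\ell-1}$,

$$\pi_0=0,\qquad\pi_\ell=2^{-|J_\ell|}(1-\pi_{\ell-1}).$$

In particular $\pi_1=1/2$, and $0<\pi_\ell\le1/2$ for $\ell\ge1$.

The parity of $k_\ell$ is uniformly distributed, so the event $(-1)^{k_\ell+\ell}\operatorname{sgn}Q_{\ell-1}<0$ has probability $1/2$. Its intersection with $\{k_\ell=0\}$ has probability $\pi_\ell$. By lemma 6, step $\ell$ creates a negative root exactly on the rest of this event. As $\operatorname{neg}\alpha=0$, it follows that

$$2^{-m}\sum_{S\subseteq J}\operatorname{neg}P_S=\sum_{\ell=1}^s\Big(\frac12-\pi_\ell\Big).$$

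The right-hand side is $0$ for $m=1$ and $1/4$ for $m=2$, which gives (8) in these cases. For $m\ge3$ the indices $1$, $s-1$ and $s$ are distinct, and

$$\pi_1+\pi_{s-1}+\pi_s=\frac12+\pi_{s-1}+\frac{1-\pi_{s-1}}2>1.$$

So the right-hand side is less than $s/2-1=r/2$. The left-hand side of (8) is then an integer less than $r2^{m-1}$, as required. □

When $r=1$ the lower and upper bounds coincide. This gives the main result of the paper.

**Proposition 8.** *Let $1\le m\le n$ and $2m\le n+4$. Over all real $A$ and positive definite $B$, the largest number of distinct $\lambda$-solutions of the (GEiCP)$_J$ is exactly*

$$(2n-m-1)2^{m-1}+1.$$

*It is attained with a symmetric $B$, and with $B=I$ if $2m\le n+3$.*

*Proof.* The upper bound is proposition 4. The conditions $2m\le n+4$ and $2m\le n+3$ say that $m-2\le f+2$ and $m-2\le f+1$, respectively. So proposition 7 applies with $r=1$.

It remains to make $B$ symmetric when $m=f+4$. In that case the construction has $v_1=v_m=0$ and $v_2=\dots=v_{m-1}\ne0$. Replace $v_1$ and $v_m$ in $B$ by very small numbers with the sign of $v_2$. By lemma 2(b), the regular solutions persist with distinct values.

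Now multiply row $j$ of both $A$ and $B$ by $|v_j|$, for each $j\in J$. This does not change the solutions $(\lambda,x)$. The leading block of $B$ becomes $\operatorname{diag}(|v_j|)\pm vv^T$, which is symmetric. It is positive definite because

$$(v^Tx)^2\le\Big(\sum_j|v_j|\Big)\sum_j|v_j|x_j^2\qquad\text{and}\qquad\sum_j|v_j|<1.\qquad\square$$

For $m=n=4$ the proposition gives an (EiCP) with $25$ distinct $\lambda$-solutions. Adly [1, theorem 1.1] proved that the maximum for $m=n=4$ and $B=I$ is $23$. Hence the last assertion of proposition 8 would be false with $n+4$ in place of $n+3$.

Outside the range of proposition 8, the bounds of propositions 4 and 7 differ by $(r-1)2^{m-1}$. Since $r-1\le m/(f+1)$ and $2n-m-1\ge m$ for $f\ge1$, this gap is at most $U(n,m)/(f+1)$. So the upper bound is asymptotically sharp as the number of free variables grows, uniformly in $m$ and already for $B=I$.

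## 5. THE SYMMETRIC CASE WITH $B=I$

For the symmetric (EiCP), Seeger's bound $2^n-1$ is quoted in [9, proposition 8], but no counterpart is given there for the (GEiCP). The next result supplies the sharp one for $B=I$. When $m=n$, the example in its proof reduces to the known rank-one matrix with entries proportional to $2^{(i+j)/2}$ (see [11]).

**Proposition 9.** *Let $1\le m\le n$ and $B=I$. Over all symmetric $A$, the largest number of distinct $\lambda$-solutions of the (GEiCP)$_J$ is exactly $(n-m+1)2^m-1$.*

*Proof.* Choose one vector $x$ for each $\lambda$-solution, and group the vectors by $S=\{j\in J\mid x_j>0\}$. Vectors in the same group come from distinct eigenvalues of the symmetric matrix $A_{LL}$, so they are orthogonal. The group with $S=\emptyset$ has at most $f$ members.

If $S\ne\emptyset$, the parts $x_J$ have positive inner products, so the parts $x_{\bar J}\in\mathbb R^f$ have pairwise negative inner products. There are at most $f+1$ such vectors. Otherwise an affine dependence would give a vector that is a positive combination of each of two disjoint nonempty subfamilies, and its squared norm would be negative. The total is therefore at most

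$$f+(2^m-1)(f+1)=(f+1)2^m-1.$$

For the example, let $C$ be the tridiagonal matrix of order $f+1$ with diagonal entries $-2$ and adjacent entries $1$. It is negative definite. Let $C'$ be obtained by deleting its first row and column, and let $\chi$ and $\psi$ be the characteristic polynomials of $C$ and $C'$, with $\psi=1$ if $f=0$. A symmetric tridiagonal matrix with nonzero adjacent entries has simple eigenvalues, and its eigenvectors have nonzero first components. Moreover, $\chi$ and $\psi$ have no common root [8, chapter 7].

Define $c\in\mathbb R^m$ by $c_j=2^{j/2}$, let $E$ be the matrix of the map $(x,z)\mapsto(c^Tx,z)$, and put $A=E^TCE$.

For $S\neq\emptyset$ let $\omega=\sum_{j\in S}2^j$ and $D=\operatorname{diag}(\sqrt\omega,1,\dots,1)$. The matrix $DCD$ has $f+1$ distinct eigenvalues $\lambda<0$, each with an eigenvector $(\xi,z)$ such that $\xi>0$. Set $x_j=\xi c_j/\sqrt\omega$ for $j\in S$ and $x_j=0$ for $j\in J\setminus S$. Then $E(x,z)=D(\xi,z)$, and so

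$$A(x,z)=(\lambda\xi c/\sqrt\omega,\ \lambda z).$$

Hence $w_L=0$, and $w_j=-\lambda\xi c_j/\sqrt\omega>0$ for $j\in J\setminus S$. This gives $f+1$ solutions for each nonempty $S$.

For $S=\emptyset$, take $x=0$ and an eigenvector $z$ of $C'$ with $z_1<0$. Then $w_{\bar J}=0$ and $w_J=-z_1c>0$, which gives $f$ further solutions.

Expansion along the first row yields

$$\det(\lambda I-DCD)=\omega\chi(\lambda)+(1-\omega)\lambda\psi(\lambda).$$

Different sets $S$ have different values of $\omega$. A nonzero root shared by two of these polynomials, or by one of them and $\psi$, would be a common root of $\chi$ and $\psi$. So all the values found are distinct. □

The difference between $U(n,m)$ and the symmetric maximum is $(m-3)2^{m-1}+2$, which vanishes exactly for $m=1$ and $m=2$. In [9, section 6] the symmetric bound was shown to hold for asymmetric matrices of order two. It is now seen to hold in every order when there are at most two sign constraints, and to fail in every order $n\geq3$ when there are three. The following table compares the results for small $m$.

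| $m$ | Bound of [9] | Exact maximum | Proved for | Maximum for symmetric $A$ and $B=I$ (all $n\ge m$) |
|---|---|---|---|---|
| 1 | $2n-1$ | $2n-1$ | $n\ge1$ | $2n-1$ |
| 2 | $4n-4$ | $4n-5$ | $n\ge2$ | $4n-5$ |
| 3 | $8n-12$ | $8n-15$ | $n\ge3$ | $8n-17$ |
| 4 | $16n-32$ | $16n-39$ | $n\ge4$ | $16n-49$ |
| 5 | $32n-80$ | $32n-95$ | $n\ge6$ | $32n-129$ |
| 6 | $64n-192$ | $64n-223$ | $n\ge8$ | $64n-321$ |

Some hypothesis on $B$ beyond symmetry and positive definiteness is needed in proposition 9, and also in [9, proposition 8]. To see this, let

$$A_0=\begin{bmatrix}4&-7\\-7&13\end{bmatrix},\qquad B_0=\begin{bmatrix}2&-3\\-3&5\end{bmatrix}.$$

This (EiCP) has regular solutions with values $1,2,3$ and vectors $(2,1)$, $(1,0)$, $(1,1)$. They persist, as vectors $(y,x_3)$ with $y>0$, when $\kappa(\lambda-4)$ is added to the first diagonal entry of $\lambda B_0-A_0$ and $\kappa>0$ is small. Their values are then the roots of $(\lambda-1)(\lambda-3)+\kappa(\lambda-4)(5\lambda-13)$ and of $2\lambda-4+\kappa(\lambda-4)$, so different small $\kappa$ give different values.

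Now let $Fx=(x_1+x_2,x_3)$ and $H=\operatorname{diag}(1,2,0)$. For small $\delta>0$ put

$$A=F^TA_0F+4\delta H,\qquad B=F^TB_0F+\delta H.$$

Both matrices are symmetric, and $B$ is positive definite. Use the three solutions for each of $\kappa=\delta,\ 2\delta,\ 2\delta/3$, with $(x_1,x_2)=(y,0),\ (0,y),\ (2y/3,y/3)$, respectively. For $i=1,2$ one finds $w_i=0$ if $x_i>0$, and $w_i=\kappa(4-\lambda)y>0$ if $x_i=0$. The last component of $w$ is that of the problem of order two. This symmetric (EiCP) of order three therefore has $9>2^3-1$ distinct $\lambda$-solutions.

## 6. CONCLUSIONS AND FUTURE WORK

The bound of [9] on the number of $\lambda$-solutions of the (GEiCP) has been lowered by $2^{m-1}-1$. The new bound has been shown to be the exact maximum when $2m\le n+4$, and to be asymptotically sharp when $n-m$ tends to infinity. For symmetric $A$ and $B=I$, the exact maximum has been obtained for every $m$.

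Two questions are not settled here. The first is the exact maximum for $2m>n+4$. The construction then needs a second interior block and loses more roots, and the smallest undecided case is $m=n=5$ with a general $B$. The second is the exact maximum for symmetric $A$ and an arbitrary symmetric positive definite $B$, which can exceed the value found for $B=I$.
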